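# Throughput Limits of Rateless Codes with Several Open Blocks over Gilbert–Elliott Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter broadcasts to $n$ receivers with an ideal rateless code of block size $K$, over independent and identical Gilbert–Elliott erasure channels of capacity $\gamma$. Yang and Shroff analyzed the throughput when blocks are sent one at a time. We ask how far it can be raised, with the same code, if the transmitter learns the channel states after every slot and may keep $M$ blocks open.

For nonnegative channel memory, $K\sim c\log n$ and $M\to\infty$, we find the optimal limiting throughput as a function of $c$ and $\beta=\lim\min\{1,\log\log M/\log n\}$. It equals the memoryless throughput when $\beta=0$. With positive memory it is strictly larger whenever $\beta>0$.

For nonzero memory, every $K$ and all sufficiently large $n$, we show that the least number of slots per block with two open blocks is
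$$K/\gamma+\Theta\big(\log n+\sqrt{K\log(1+n/K)}\big),$$
with constants depending on the channel. The lower bound holds even if the transmitter knows all future channel states. For $K\ge n$, the second open block thus reduces the gap to capacity from order $\sqrt{(\log n)/K}$ to order $\sqrt n/K$.

## I. Introduction

We consider a transmitter that sends one packet stream to $n$ receivers over erasure channels with memory. The stream is cut into blocks of $K$ packets. Each block is encoded with a rateless code, so that any $K$ of its coded packets suffice for decoding. Every channel delivers a fraction $\gamma$ of the packets in the long run. The throughput is below $\gamma$, because a block must be sent until its slowest receiver has decoded it.

Yang and Shroff [1] quantified this loss for a transmitter that finishes each block before starting the next. They found the limiting throughput for Markov channels when $K/\log n$ converges. They also gave a guarantee for finite $K$ and $n$ on Gilbert–Elliott channels.

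We keep their code and block size, and optimize the choice of which block to send in each slot. On a channel with memory, the last slot partly predicts who will receive the next one. Different blocks have different slow receivers, so a transmitter with several unfinished blocks can send one whose slow receivers are currently well placed. The price is feedback in every slot and storage for the open blocks. We determine the gain in the two settings of [1]: logarithmic block size, and finite $K$ and $n$.

### A. Related Work

Swapna, Eryilmaz and Shroff [2] identified the threshold $K=\Theta(\log n)$, and [1] found the exact limit. Finite bounds also appear in [3] and [4]. These works send one block at a time. Scheduling among blocks is studied in [5] for memoryless channels whose current states are known. Feedback and memory are exploited together in [6], for two receivers with separate messages. Schemes that code across block boundaries, such as [7], lie outside our model.

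The two-block construction uses discrepancy theory. The expression $\sqrt{K\log(n/K)}$ goes back to Spencer [8]. Bansal and Spencer [9] showed that random sign vectors in dimension $n$ can be balanced online to within $O(\sqrt n)$, using a potential inspired by [10]. Our Lemma 3 adapts their method to Markov inputs that are seen only after the decision. Its smooth maximum, and the choice of its exponent, follow the regularization of Pesenti and Vladu [11]. The drift estimates are in the style of Hajek [12].

Balancing alone does not solve our problem, because it only moves imbalance from one block to another. The total imbalance between receivers is beyond the transmitter's control. Theorems 2 and 3 determine what it costs to carry this imbalance between blocks and eventually discard it.

### B. Key Contributions

- For nonnegative memory, $K\sim c\log n$ and $M\to\infty$, we find the exact optimal throughput. Beating the memoryless limit requires $\exp(n^{\Omega(1)})$ open blocks. With positive memory, that many suffice. (Theorem 1)
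- For any nonzero memory, two open blocks achieve an overhead of $O(\log n+\sqrt{K\log(1+n/K)})$ slots per block. This is $O(\sqrt n)$ however large $K$ is. (Theorem 2)
- For all sufficiently large $n$, no scheduler with two open blocks improves this order, even if it knows the future. (Theorem 3)

Section II gives the model. Sections III and IV state the asymptotic and finite results. Section V contains the proofs, and Section VI concludes.

## II. System Model

Let $X_{it}=1$ if slot $t$ is received by receiver $i$, and $X_{it}=0$ otherwise. Write $X_t=(X_{it})_{i\le n}$, where $n\ge2$. The channels are independent copies of a stationary two-state Markov chain with fixed transition probabilities $p_{01},p_{10}\in(0,1)$. Put
$$\gamma=\frac{p_{01}}{p_{01}+p_{10}},\qquad p_{11}=1-p_{10},\qquad \mu=1-p_{01}-p_{10}.$$
We call $\mu$ the *memory*. The channel is memoryless when $\mu=0$, and $p_{11}>\gamma$ when $\mu>0$.

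The backlog is infinite. As in [1], a receiver decodes a block exactly when it has received $K$ coded packets of that block.

**Definition 1 (Scheduler).** In each slot a scheduler sends a fresh coded packet of one block, or idles. A block is *open* from its first transmission until all receivers have decoded it, when it *closes*. At most $M$ blocks may be open at once. A scheduler is *causal* if its choice in slot $t$ depends only on $X_0,\dots,X_{t-1}$ and private randomness. A *clairvoyant* scheduler may also use all present and future states.

**Definition 2 (Throughput and overhead).** Let $t_j$ be the slot in which the $j$th closing occurs. With the infimum taken over causal schedulers, define
$$T_M=\inf\ \liminf_{j\to\infty}\frac{\mathbb E t_j}{j},\qquad \eta_M(n,K)=\frac K{T_M},\qquad \Delta_M(n,K)=T_M-\frac K\gamma .$$

With one open block, idling cannot help. Hence $\eta_1$ is the throughput studied in [1].

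For a finite set $A$ of slots, let
$$N_i(A)=\sum_{t\in A}X_{it},\qquad Z_i(A)=N_i(A)-\gamma|A|.$$
Write $N(A)$ for the vector of the $N_i(A)$ and $\bar N(A)$ for their average. Logarithms are natural. The letters $C$ and $\delta$ denote positive constants that depend only on the channel and may change from line to line. In our constructions, a slot assigned to a block that has already closed is left idle, but is still included in that block's counts.

## III. Asymptotic Throughput

Let $D(\cdot\|\cdot)$ be binary relative entropy. For $q\in(0,1)$ and $x,b\ge0$, let $\tau_q(x,b)$ be the unique $t\ge x/q$ with
$$t\,D(x/t\,\|\,q)=b,$$
where $\tau_q(0,0)=0$. This function is continuous. It is nondecreasing and homogeneous of degree one in $(x,b)$, and strictly decreasing in $q$ unless $x=b=0$.

If each of $t\ge\tau_q(x,b)$ trials succeeds with conditional probability at least $q$, Chernoff's bound gives
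$$\mathbb P[\text{at most }x\text{ successes}]\le e^{-b}.\tag{1}$$

**Theorem 1.** *Let $\mu\ge0$. Suppose that, as $n\to\infty$,*
$$\frac K{\log n}\to c\in(0,\infty),\qquad M\to\infty,\qquad \min\Big\{1,\frac{\log\log M}{\log n}\Big\}\to\beta .$$
*Then $\eta_M(n,K)\to c/\tau^*(c,\beta)$, where*
$$\tau^*(c,\beta)=\max_{0\le x\le c}\big\{\tau_\gamma(x,1-\beta)+\tau_{p_{11}}(c-x,\beta)\big\}.\tag{2}$$

*Proof.* See Section V-B.

The formula reflects that a scheduler can favor about $n^\beta$ receivers in each block. In units of $\log n$, the first term is the time until only that many receivers hold at most $x\log n$ packets. The second is the time they still need if they always have the best success probability, $p_{11}$.

**Corollary 1.** *In Theorem 1, the limit for $\beta=0$ is $c/\tau_\gamma(c,1)$, the memoryless throughput of [1]. If $\mu>0$, the limit is strictly larger for every $\beta>0$.*

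*Proof.* The function $tD(x/t\|q)$ is convex and homogeneous in $(t,x)$, so $\tau_q$ is superadditive in $(x,b)$. Replacing $p_{11}$ by $\gamma$ in (2) therefore gives $\tau^*(c,\beta)\le\tau_\gamma(c,1)$. The inequality is strict if $\mu,\beta>0$. For $\beta=0$, the choice $x=c$ gives equality. ∎

For example, take $p_{01}=p_{10}=0.1$ and $c=10$, so that the capacity is $0.5$. The formula of [1] gives a throughput of about $0.21$. Theorem 1 gives about $0.37$ for $\beta=0$ and $0.49$ for $\beta=1$.

## IV. Throughput Bounds for Finite $K$ and $n$

When blocks are long, a single extra open block already changes the order of the overhead. Define
$$\Gamma=\log n+\sqrt{K\log(1+n/K)}.$$

**Theorem 2.** *If $\mu\ne0$, then $\Delta_2(n,K)\le C\,\Gamma$ for all $n\ge2$ and $K\ge1$.*

*Proof.* See Section V-C.

**Theorem 3.** *For every channel in our model there is an $n_0$ such that, for all $n\ge n_0$ and $K\ge1$, every clairvoyant scheduler with $M=2$ satisfies*
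$$\liminf_{j\to\infty}t_j/j\ge K/\gamma+\delta\,\Gamma\quad\text{almost surely.}$$
*In particular, $\Delta_2(n,K)\ge\delta\Gamma$.*

*Proof.* See Section V-D.

For comparison we record the behavior with one open block. This is a standard estimate, in line with [1]–[4].

**Proposition 1.** *For all sufficiently large $n$ and all $K$, we have $\Delta_1=\Theta(\log n+\sqrt{K\log n})$. If $\mu=0$, then $\Delta_M=\Delta_1$ for every $M$.*

*Proof.* See Section V-E.

So both memory and a second open block are needed in Theorem 2. Combining the three statements gives the following.

**Corollary 2.** *If $\mu\neq0$, $n$ is sufficiently large and $K\ge n$, then*
$$\gamma-\eta_1(n,K)=\Theta\Big(\sqrt{\frac{\log n}K}\Big),\qquad \gamma-\eta_2(n,K)=\Theta\Big(\frac{\sqrt n}K\Big).$$

## V. Proofs

Auxiliary notation is local to each subsection, except for $\xi$, $C_0$ and $\delta_0$ from Section V-A.

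### A. Channel Estimates

**Lemma 1.** *Condition on any value of $X_0$, let $A$ be a finite set of positive slots, and put $Z=Z_i(A)$.*

*(a) $|\mathbb EZ|\le C$, and $\mathbb Ee^{\theta(Z-\mathbb EZ)}\le e^{C\theta^2|A|}$ for all real $\theta$.*

*(b) There are channel constants $C_0\ge1$ and $\delta_0\in(0,1)$ with the following property. If $k\ge1$ is an integer and $|A|\ge C_0k$, then each of the two events $\pm Z\ge\delta_0\sqrt{k|A|}$ has probability at least $\delta_0^k$.*

*(c) $\mathbb E\max_J Z_i(J)^2\le Cm$, where $J$ ranges over the subintervals of $[1,m]$.*

*(d) The mean time until all $n$ receivers have had $h$ receptions is at most $h/\gamma+C(\log n+\sqrt{h\log n})$.*

*Proof.* Write
$$X_{it}-\gamma=\mu(X_{i,t-1}-\gamma)+\xi_{it}.\tag{3}$$
The $\xi_{it}$ are martingale differences, bounded by $1$, with conditional variance at least $\delta$. Iterating gives
$$Z=a_0(X_{i0}-\gamma)+\sum_{s\ge1}a_s\xi_{is},\qquad a_s=\sum_{t\in A,\ t\ge s}\mu^{t-s}.$$
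We have $|a_0|\le C$, and $\sum_{s\ge1}a_s^2\le C|A|$ by Young's inequality. Azuma's bound now gives (a).

Since $a_s-\mu a_{s+1}=\mathbf 1\{s\in A\}$, we also have $\sum_{s\ge1}a_s^2\ge|A|/4$. Thus $Y=Z-\mathbb EZ$ has $\mathbb EY^2\ge\delta|A|$, while (a) gives $\mathbb EY^4\le C|A|^2$. Hölder's inequality states that
$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}.\tag{4}$$
Hence $\mathbb EY^+=\mathbb EY^-\ge\delta\sqrt{|A|}$, and the Paley–Zygmund inequality proves (b) for $k=1$. For general $k$, split $A$ into $k$ successive parts of nearly equal size. Apply the case $k=1$ to each by the Markov property, and decrease $\delta_0$ by a constant factor.

Summing (3) gives
$$Z_i([1,m])=\frac1{1-\mu}\sum_{t\le m}\xi_{it}+O(1).\tag{5}$$
So (c) follows from Doob's inequality.

For (d), part (a) and a union bound show that the time exceeds $h/\gamma+s$ with probability at most $n\exp(-\delta\min\{s,s^2/h\})$, for $s\ge C$. Integrate this tail. ∎

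### B. Proof of Theorem 1

Put $\ell=\log n$. Since $\mu\ge0$, a channel can be generated as follows. In each slot it keeps its state with probability $\mu$, and otherwise *redraws* it from Bernoulli($\gamma$).

**Lemma 2.** *Fix $r\in(0,\gamma)$. Uniformly over sets $A$ of $S\ge1$ slots,*
$$\mathbb P[N_i(A)\le rS+C\sqrt S]\ge\exp\big(-SD(r\|\gamma)-O(\sqrt S)\big).$$

*Proof.* Let $B_1,\dots,B_S$ be independent Bernoulli($\gamma$) variables. The first sampled state is $B_1$. According to an independent coin, the $k$th either copies its predecessor or equals $B_k$. The copying probability is at most $\mu$.

Change the law of the $B_k$ to Bernoulli($r$). Then $N_i(A)$ and $\sum B_k$ both have mean $rS$ and variance $O(S)$. With probability at least $1/2$, both lie within $C\sqrt S$ of $rS$. On that event, the likelihood ratio of the original law to the new one is $\exp(-SD(r\|\gamma)+O(\sqrt S))$. ∎

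**Converse.** Fix $x\in(0,c)$ and $0<s<\tau_\gamma(x,1-\beta)$. If $\beta<1$, also take $s>x/\gamma$. Put $S=\lfloor s\ell\rfloor$ and $m=\lceil n^\beta/\ell\rceil$.

Call a block *lagging* if it is sent at least $S$ times and, after its $S$th transmission, at least $m$ receivers hold at most $x\ell$ of its packets. We first show that, for fixed large $n$ and almost surely as $j\to\infty$,
$$\#\{\text{nonlagging blocks closed by }t_j\}\le(2/n+o(1))\,t_j.\tag{6}$$

Suppose $\beta<1$. Apply Lemma 2 with $r$ slightly below $x/s$. For some $\epsilon>0$, every set $A$ of $S$ slots satisfies
$$\mathbb P[N_i(A)\le x\ell]\ge n^{-1+\beta+\epsilon}.$$
Call slot $t$ *exceptional* if some $A\subseteq[t,t+Mn)$ of size $S$ leaves fewer than $m$ receivers with $N_i(A)\le x\ell$. Since $\log M\le n^{\beta+o(1)}$, this has probability at most
$$(Mn)^S\exp(-n^{\beta+\epsilon}/8)\le1/n.$$

A block that opens at a nonexceptional slot and stays open for at most $Mn$ slots is lagging. It cannot close after fewer than $S$ transmissions, since its slots could then be padded to a set witnessing that the slot is exceptional. The lifetimes of the blocks closed by $t_j$ sum to at most $Mt_j$, so at most $t_j/n$ of them exceed $Mn$. The ergodic theorem for exceptional slots now gives (6).

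Suppose $\beta=1$, so that $s<x/\gamma$. Choose $\gamma'$ with $\gamma<\gamma'<x/s$, and call a slot exceptional if more than $\gamma'n$ receivers receive it. This also has probability at most $1/n$. A block that avoids exceptional slots has average count at most $\gamma's\ell$ through its first $S$ transmissions. By Markov's inequality, at least $(1-\gamma's/x)n\ge m$ of its counts are at most $x\ell$. Again (6) follows.

Number the lagging blocks in the order in which they become lagging, and fix $m$ slow receivers for each. The scheduler is causal. So in every later transmission of that block, these receivers succeed conditionally independently, each with probability at most $p_{11}$.

Realize these outcomes with independent uniform variables indexed by block, transmission and selected receiver. The $k$th lagging block then needs at least $Y_k$ further transmissions, where the $Y_k$ are i.i.d. Each is the time until $m$ independent Bernoulli($p_{11}$) sequences all have $K-\lfloor x\ell\rfloor$ successes. Moreover,
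$$\mathbb EY_1\ge(\tau_{p_{11}}(c-x,\beta)-o(1))\,\ell .$$
For $\beta>0$, this follows from the binomial tail lower bound, which is Lemma 2 for a memoryless channel with parameter $p_{11}$. For $\beta=0$, it follows from the mean time of one sequence.

If $J$ lagging blocks have closed by $t_j$, their numbers are at most $J+M$. Hence
$$t_j\ge\sum_{k\le J+M}(S+Y_k)-M\max_{k\le J+M}(S+Y_k).\tag{7}$$
The strong law and (6) give
$$j\le t_j\big((S+\mathbb EY_1)^{-1}+2/n+o(1)\big).$$
Apply Fatou's lemma, let $n\to\infty$, and optimize over $s$ and $x$. This yields $\liminf T_M/\ell\ge\tau^*(c,\beta)$.

**Achievability for $\beta=0$.** Fix $M_0$ and $\epsilon>0$. Rotate among $M_0$ positions, replacing each block when it closes. Each position sees a channel whose conditional success probability is at least $q=\gamma(1-\mu^{M_0})$. Its block times are therefore dominated by i.i.d. block times for memoryless channels with parameter $q$.

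By (1), such a time exceeds $\lceil\tau_q(K,(1+\epsilon)\ell)\rceil$ with probability at most $n^{-\epsilon}$, and the mean excess is then $O(\ell)$. The law of large numbers in $L^1$ gives $\limsup T_M/\ell\le\tau_q(c,1+\epsilon)$. Let $M_0\to\infty$ and $\epsilon\to0$.

**Achievability for $\beta>0$.** Fix $0<\epsilon<\min\{\beta,\gamma\}$ and put
$$q=\gamma-\epsilon,\qquad m=\lfloor n^{\beta-\epsilon}\rfloor,\qquad g=n\binom nm,\qquad b=(1-\beta+2\epsilon)\ell,$$
$$R=1+\Big\lceil\max_{0\le k\le K}\{\tau_q(k,b)+\tau_{p_{11}}(K-k,\beta\ell)\}\Big\rceil .$$
Then $\log g^R=O(m\ell^2)$, so $g^R\le M$ for large $n$.

*The schedule.* Process batches of $g^R$ blocks, indexed by $\{1,\dots,g\}^R$, in $R$ rounds. Before each round, the *priority set* of a block consists of the $m$ receivers holding the fewest of its packets, with ties broken uniformly at random.

In round $r$, the blocks that differ only in coordinate $r$ form a group. Each group gets a *session* of $n$ idle slots followed by $\lceil(1+\epsilon)g\rceil$ working slots.

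Consider a working slot $t$. If at least $qn$ receivers have $X_{i,t-1}=1$, label the slot with a uniformly random $m$-subset of them. Give the slot to the first block in the group that has this priority set and has not been served in this round. Idle if there is no label or no such block. After round $R$, finish any remaining blocks one at a time.

*Independence.* A batch has $e^{o(n)}$ sessions. During the idle part of a session, all channels redraw except with probability at most $n\mu^n$. At a total variation cost $o(1)$, uniformly in the initial state, we may therefore give the sessions independent stationary channels.

The members of a group then have independent histories. Indeed, before round $r$, a block is influenced only by blocks that agree with it in coordinates $r,\dots,R$. By symmetry, each priority set is uniform.

*Missed rounds.* Suppose a block has priority set $L$. The number of other group members with this set has mean and variance at most $n$. The number of slots labeled $L$ has mean $(1+\epsilon-o(1))n$. Its variance is $O(n)$, because the reversible chain $X_t$ has all nontrivial eigenvalues in $[0,\mu]$. By Chebyshev's inequality, the block misses the round with probability $O(1/n)$. So it misses no round with probability $1-o(1)$.

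*Progress.* Fix a block. Define a receiver's *score* as the number of packets it has received from the block, plus the number of rounds the block has missed.

Condition on the earlier rounds and all current priority sets. For some $k$ that is now fixed, the block gets the $k$th slot labeled $L$, if that slot exists. Members of $L$ receive it with probability $p_{11}$. By symmetry, any other receiver was in state $1$ in the preceding slot with probability at least $(qn-m)/(n-m)$. It therefore succeeds with probability at least
$$p_{01}+\mu(q-o(1))\ge q.$$
Thus every score rises with conditional probability at least $q$, and every priority score with conditional probability at least $p_{11}$.

With probability $1-o(1)$, the following hold for all $0\le r\le R$ and $0\le k\le K$.

1. If $r\ge\tau_q(k,b)$, then at most $m$ scores are at most $k$ after round $r$.
2. If $R-r\ge\tau_{p_{11}}(k,\beta\ell)$, then every receiver with priority in all of rounds $r+1,\dots,R$ gains more than $k$ in those rounds.

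Indeed, there are $O(\ell^2)$ pairs $(r,k)$. By (1) and Markov's inequality, the first statement fails for a given pair with probability at most $ne^{-b}/m=O(n^{-\epsilon})$. The second concerns only the $m$ receivers with priority in round $r+1$. Count any later round without priority as a success. Then (1) bounds its failure probability by $mn^{-\beta}\le n^{-\epsilon}$.

Assume both statements, and suppose some final score is below $K$. Let $r$ be the last round in which that receiver lacked priority, or $0$ if there is none. Let $k$ be its score after round $r$.

If $r\ge1$, at least $m+1$ scores were at most $k$ after round $r-1$. Hence $r-1<\tau_q(k,b)$, which also holds for $r=0$. The second statement gives $R-r<\tau_{p_{11}}(K-k,\beta\ell)$. Adding these contradicts the definition of $R$.

So each block closes within the $R$ rounds with probability $1-o(1)$. Otherwise it needs $O(\ell)$ more slots on average, by Lemma 1(d). Therefore
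$$T_M\le(1+\epsilon+o(1))R+o(\ell).$$
Letting $n\to\infty$ and then $\epsilon\to0$ completes the proof. ∎

### C. Proof of Theorem 2

If $K\le\sqrt n$, or if $K$ is below a channel constant $K_1$, then one open block suffices by Lemma 1(d). Assume from now on that $K>\sqrt n$ and $K\ge K_1$. Put
$$F=2\lceil K/(2\gamma)\rceil,\qquad z=\log(1+n/K).$$
The next lemma divides $F$ slots between two blocks with a prescribed imbalance.

**Lemma 3.** *Let $\mu\ne0$. There are channel constants $\kappa\in(0,1)$ and $K_1$ for which the following holds. Given any initial state and any $u\in\mathbb R^n$ with $\|u\|_2\le\kappa F$, one can causally select $A\subseteq[1,F]$ so that*
$$\mathbb E\,\big\|N(A)-\tfrac12\gamma F\,\mathbf 1-u\big\|_\infty\le C\sqrt{Kz}.$$

*Proof.* We choose signs $\sigma_t$ and take $A=\{t:\sigma_t=1\}$. By (5), the vector in the lemma differs by $O(1)$ in each coordinate from $\sum_{t\le F}d_t$, where
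$$d_t=\frac{\sigma_tX_t}2+\frac{\xi_t}{2(1-\mu)}-\frac uF,\qquad \|d_t\|_\infty\le C.$$
Until $\kappa$ is fixed in (11), the constants $C$ and $\delta$ do not depend on it.

*The potential.* Put
$$r=2+\max\{0,\log(n/K)\},\qquad G=\sqrt{Kr},\qquad L=(r/\kappa)^{2/r}G^{1-2/r},$$
$$H_0=2L(4n)^{1/r}=2G\Big(\frac{4nr}{\kappa^2K}\Big)^{1/r}.$$
We have $r\le2+\log K$. Taking $K_1$ large in terms of $\kappa$ therefore ensures $G\ge L\ge r/\kappa$.

For $e\in\mathbb R^n$, let $y=(e,-e)\in\mathbb R^{2n}$. Define $H=H(e)>\|e\|_\infty$ by
$$\sum_{j\le 2n}g_j^{-r}=L^{-r},\qquad g_j=H-y_j .$$
Put $w_j=g_j^{-r-1}/\sum_kg_k^{-r-1}$. Implicit differentiation shows that $v=\nabla H$ has coordinates $v_i=w_i-w_{n+i}$. In particular, $H$ is $1$-Lipschitz in the maximum norm.

Along a step $d$ with $\|d\|_\infty\le C$, each $g_j$ changes by $O(1)$. Also $r/g_j\le r/L\le\kappa$. For small $\kappa$, each $g_j^{-r-1}$ thus changes by a factor $1+O(r/g_j)$. So $w$ changes by $O(r\sum_jw_j/g_j)$ in the $\ell_1$ norm, and
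$$H(e+d)-H(e)\le\langle v,d\rangle+Cr\sum_jw_j/g_j.\tag{8}$$

We have $\sum_{g_j<G}g_j^{-2}\le G^{r-2}L^{-r}=(\kappa/r)^2$. When $K\ge n$, so that $r=2$, this bound holds for the sum over all $j$. By Cauchy–Schwarz,
$$r\sum_jw_j/g_j\le\kappa\|w\|_2+\frac rG\,\mathbf 1\{K<n\}.\tag{9}$$

Suppose $H\ge H_0$, and let $J=\{j:g_j<H/2\}$. The indices outside $J$ contribute at most $2n(H/2)^{-r}\le L^{-r}/2$ to $\sum g_j^{-r}$. They have the larger gaps, so they also contribute at most half of $\sum g_j^{-2r-2}$, and hence of $\|w\|_2^2$. For $j\in J$, the opposite coordinate has gap $2H-g_j>3g_j$, so its weight is at most $w_j/27$. It follows that
$$\|v\|_2\ge\|w\|_2/2.\tag{10}$$

*The rule.* Treat the slots in pairs $(t,t+1)$ with $t$ odd, and compute $v$ at $e=\sum_{s<t}d_s$. Choose $\sigma_t$ by a fair coin. After observing $X_t$, choose $\sigma_{t+1}$ opposite in sign to
$$Q=\langle v,\mathbb E[X_{t+1}\mid X_t]\rangle .$$

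Condition on the past before slot $t$. Then $Q$ is a constant plus $Y=\mu\langle v,\xi_t\rangle$. The coordinates of $\xi_t$ are independent, centered and bounded, with variance at least $\delta$. By (4),
$$\mathbb E|Q|\ge\tfrac12\mathbb E|Y|\ge\delta\|v\|_2 .$$
This is where $\mu\ne0$ is used. Consequently,
$$\mathbb E\langle v,d_t+d_{t+1}\rangle\le-\tfrac12\mathbb E|Q|+2\kappa\|v\|_2 .$$
Fix $\kappa$ small. Combining this with (8)–(10) and $\|w\|_2\ge(2n)^{-1/2}$, the new value $H'$ satisfies
$$\mathbb E[H'-H]\le-\frac\delta{\sqrt n}+\frac{Cr}G\,\mathbf 1\{K<n\}\qquad\text{whenever }H\ge H_0.\tag{11}$$

*The final error.* For $0<\alpha\le1$, let $V=\cosh(\alpha(H-H_0)^+)$. Initially $H=L(2n)^{1/r}\le H_0$, so $V=1$. Since $|H'-H|\le C$, Taylor's formula gives
$$\mathbb EV'\le V+\alpha\sinh(\alpha(H-H_0)^+)\,\mathbb E[H'-H]+C\alpha^2V.$$
The hyperbolic sine lies between $V-1$ and $V$, and vanishes if $H\le H_0$.

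If $K\ge n$, take $\alpha=\delta/(2C\sqrt n)$. Then $\mathbb EV'\le(1-C\alpha^2)V+2C\alpha^2$, so the mean of $V$ never exceeds $2$. Here $H_0=8\sqrt n/\kappa$ and $Kz=\Theta(n)$.

If $K<n$, take $\alpha=r/G=\sqrt{r/K}$. Then $\mathbb EV'\le(1+Cr/K)V$, so the final mean of $V$ is at most $e^{Cr}$. Here $H_0\le CG$ and $r=\Theta(z)$.

In both cases, Jensen's inequality shows that the final value satisfies
$$\mathbb EH\le H_0+\alpha^{-1}\log(2\,\mathbb EV)\le C\sqrt{Kz}.\qquad∎$$

*Proof of Theorem 2.* Define
$$\theta=\sqrt{z/K},\qquad \Psi(x)=\sum_i\big(\cosh(\theta x_i^+)-1\big),\qquad \Psi_0=\kappa^2\theta^2K^2/2.$$

The schedule runs in frames. At the start of a frame there is one *old* block, of which receiver $i$ holds $a_i$ packets. Put $q_i=(K/2-a_i)^+$. We maintain the invariant $\Psi(q)\le\Psi_0$, which implies $\|q\|_2\le\kappa K\le\kappa F$. To initialize, send the first block until $q=0$.

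Each frame has three stages.

1. For $F$ slots, run Lemma 3 with $u=q$. Give the selected slots to the old block and the rest to a new block. Let $\rho$ be the maximum-norm error in the lemma. Let $N_i$ count all receptions of receiver $i$ in these slots. Put $Y_i=\mathbb EN_i-N_i$, where the mean is conditional on the start of the frame.
2. Every receiver now holds at least $K-\rho$ packets of the old block. Send that block until it closes.
3. By Lemma 1(a), receiver $i$ holds at least $K/2-q_i-Y_i-\rho-C$ packets of the new block. Let $h\ge0$ be least such that $\Psi(q+Y-h\mathbf 1)\le\Psi_0$. Send the new block until every receiver has obtained $\lceil h+\rho+C\rceil$ more packets.

The new block then becomes old, with deficit vector $q'\le(q+Y-h\mathbf 1)^+$. So the invariant is preserved, and at most two blocks are ever open.

By Lemmas 1(d) and 3, the mean length of a frame is at most
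$$F+C(\log n+\sqrt{Kz}+\mathbb Eh).$$
It remains to bound the average of $\mathbb Eh$ over frames.

Since $\sinh\ge\cosh-1$ on $[0,\infty)$, we have $\Psi(x+h\mathbf 1)\ge e^{\theta h}\Psi(x)$. If $h>0$, then $\Psi(q+Y-h\mathbf 1)=\Psi_0$. Thus, in all cases,
$$\Psi(q')+(e^{\theta h}-1)\Psi_0\le\Psi(q+Y).\tag{12}$$
Lemma 1(a) gives $\mathbb E\cosh(\theta(q_i+Y_i))\le e^{Cz}\cosh(\theta q_i)$, conditionally on the start of the frame. Hence
$$\mathbb E\Psi(q+Y)\le\Psi(q)+(e^{Cz}-1)(n+\Psi_0).\tag{13}$$
Also $n/\Psi_0=2(e^z-1)/(\kappa^2z)\le Ce^z$.

Sum (12) and (13) over the first $j$ frames. The $\Psi$ terms telescope, and we obtain
$$\frac1j\sum_{k\le j}\mathbb Ee^{\theta h_k}\le1+Ce^z(e^{Cz}-1)\le e^{C'z}$$
for a channel constant $C'$. By Jensen's inequality, the average of $\mathbb Eh_k$ is at most $C'z/\theta=C'\sqrt{Kz}$. At least $j$ blocks have closed after $j$ frames, and $F\le K/\gamma+2$. The theorem follows. ∎

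### D. Proof of Theorem 3

Put $a=\lceil8/\gamma\rceil$. Measure the imbalance of a set of slots by
$$\nu(A)=\min_{x\in\mathbb R}\frac1n\sum_i|N_i(A)-x|.$$
This is a seminorm of the vector $N(A)$.

**Lemma 4.** *There is a channel constant $\delta_1>0$ such that the following holds for all $m\ge C$. With probability at least $1-C/n$, every interval $I\subseteq[1,2am]$ with $|I|\ge m$ has $\nu(I)\ge\delta_1\sqrt m$.*

*Proof.* Cut time into pieces of length $\lceil\epsilon m\rceil$, where $\epsilon$ is a small constant. Only boundedly many pieces meet $[1,2am]$.

Consider a union of consecutive pieces of total length at least $m/2$. By Lemma 1(b) and Chebyshev's inequality, with probability $1-O(1/n)$ each of the events $\pm Z_i\ge\delta_0\sqrt{m/2}$ holds for at least $\delta_0n/2$ receivers. The imbalance of the union is then at least $\delta_0^2\sqrt{m/2}$.

By Lemma 1(c) and Chebyshev's inequality, with probability $1-O(1/n)$ all subintervals of a given piece have imbalance at most $C\sqrt{\epsilon m}$. Every $I$ in the lemma is such a union together with at most two such subintervals. Choose $\epsilon$ small and apply the triangle inequality. ∎

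*Proof of Theorem 3.* Call a reception *wasted* unless it is one of the first $K$ packets that its receiver obtains from some block. A success in an idle slot counts as wasted. Let $U(A)$ be the number of wasted receptions in $A$, divided by $n$.

Partition time into windows of $W$ slots. Suppose that an event depending only on the channels has probability at least $1/2$ and forces $U\ge u$ in a window, for every schedule. The ergodic theorem then gives $\gamma t_j\ge jK+ut_j/(2W)-o(t_j)$. Hence
$$\liminf_j t_j/j\ge K/\gamma+Ku/(2W).\tag{14}$$
We distinguish three ranges of $K$, using small channel constants $\epsilon_1$ and $\epsilon_2$, chosen in that order.

**Case 1: $K<\epsilon_1\log n$.** Take $W=\lfloor\delta\log n\rfloor$, with $\delta$ so small that a given receiver misses a whole window with probability at least $n^{-1/2}$. Except with probability at most $e^{-\sqrt n}$, some receiver does so. Then only the blocks already open at the start of the window can close in it.

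For large $n$, the long-run number of closings per window is therefore at most $2+We^{-\sqrt n}\le3$. So $\liminf t_j/j\ge W/3$. For small $\epsilon_1$, this exceeds $K/\gamma$ by at least $\delta\Gamma$.

**Case 2: $\epsilon_1\log n\le K\le\epsilon_2n$.** Take $W=aK$ and $k=\lfloor\delta\log(n/K)\rfloor$. Choose $\delta$ so that $C_0k\le K$ and $\delta_0^k\ge\sqrt{K/n}$. For small $\epsilon_2$, we have $k\ge1$ and $\sqrt{kK}=\Omega(\Gamma)$.

Fix a subset $A$ of the window with $|A|\ge K$. By Lemma 1(b), except with probability $e^{-\sqrt{nK}}+e^{-\delta_0n/8}$, both of the following hold:

- Some receiver has $Z_i(A)\le-\delta_0\sqrt{kK}$.
- At least $\delta_0n/2$ receivers have $Z_i(A)\ge0$.

There are at most $2^{aK}$ such sets. For small $\epsilon_2$ and large $n$, with probability at least $1/2$ these statements hold for all of them and the window has $\bar N\ge6K$.

Suppose some block opens and closes within such a window, using the slots $A$. The first statement gives $\gamma|A|\ge K+\delta_0\sqrt{kK}$. The second then gives $U(A)\ge\frac12\delta_0^2\sqrt{kK}$.

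Otherwise, every block served in the window is open at its start or at its end. There are at most four such blocks, so $U\ge2K\ge\sqrt{kK}$. In both situations, (14) proves the claim.

**Case 3: $K>\epsilon_2n$.** Let $B\ge8a$ be a large integer constant, and put $P=B\lceil K/n\rceil$ and $W=3PK$. Each third of the window consists of $P$ *cells* of $K$ slots. Until $B$ is fixed, the constants $C$ do not depend on it, and $n$ is large in terms of it.

With probability at least $1/2$, the window has three properties.

(i) Every subset $A$ lying within $aK$ consecutive slots satisfies $\frac1n\sum_i|Z_i(A)|\le C\sqrt{|A|K/n}$.

(ii) Every subinterval of length at least $PK$ has imbalance at least $\delta_1\sqrt{PK}$.

(iii) At most $P/(4a)$ cells are *bad*. A cell is bad if some interval starting in it has length in $[K,aK]$ and imbalance below $\delta_1\sqrt K$.

For (i), Lemma 1(a) gives $\mathbb Ee^{\theta|Z_i(A)|}\le2e^{C\theta+C\theta^2|A|}$. Take $\theta=\sqrt{K/(n|A|)}$ and use $n\le CK$. The average in (i) then exceeds $C'\sqrt{|A|K/n}$ with probability at most $e^{-(C'-C)K}$. For large $C'$, a union bound over at most $W2^{aK}\le2^{(a+1)K}$ sets suffices. Property (ii) follows from Lemma 4. Property (iii) follows from Lemma 4 and Markov's inequality.

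For the sets in (i), we also have
$$\nu(A)\le C\sqrt{\bar N(A)K/n}.\tag{15}$$
If $\bar N(A)\le K/n$, this follows from $\nu(A)\le\bar N(A)$. Otherwise (i) gives $\gamma|A|\le\bar N(A)+C\sqrt{|A|\bar N(A)}$. Hence $|A|\le C\bar N(A)$, and a second use of (i) proves (15).

We claim that the waste $U$ in the window is at least $K/\sqrt n$. Suppose not. By (i), any $aK$ consecutive slots have $\bar N\ge4K$, and two blocks can use only $2K$ of this. So:

$(\ast)$ Every subinterval in which at most two blocks are served has fewer than $aK$ slots.

*Step 1: no block stays open throughout a third of the window.* Suppose one does. The other blocks are then open one at a time. Cut the third after each of their closings. By $(\ast)$, each resulting stretch has fewer than $aK$ slots. Hence at least $P/a-2$ blocks open and close within the third.

Their lifetimes are disjoint intervals with lengths in $[K,aK)$, so they start in distinct cells. By (iii), at least $P/(2a)$ of these intervals $I_h$ satisfy $\nu(I_h)\ge\delta_1\sqrt K$.

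Let $S_h$ be the slots of $I_h$ not given to its own block, and put $u_h=U(I_h\setminus S_h)$. That block closes, so $\nu(I_h\setminus S_h)\le u_h$. By (15),
$$\delta_1\sqrt K\le u_h+C\sqrt{\bar N(S_h)K/n}.$$
The slots in $S_h$ are idle or belong to the long-lived block. Thus $\sum_h\bar N(S_h)\le K+U\le2K$, while $\sum_hu_h\le U$. Averaging over $h$ and using concavity gives
$$\delta_1\sqrt K\le\frac{CU}P+C\sqrt{\frac{K^2}{Pn}}\le C\sqrt{\frac KB}.$$
This is false for large $B$.

*Step 2: the open blocks cannot hold the accumulated imbalance.* Consider the first third. By Step 1, the blocks open at its start close within it. Let $t$ be the last of their closing slots. If there are no such blocks, let $t$ be the slot just before the third.

After slot $t$, at most one block is open. Let $S$ be the set of its slots so far, or the empty set if there is none. This block opened inside the third, and from then until $t$ only two blocks could be served. By $(\ast)$ and (i), we get $\nu(S)\le CK/\sqrt n$. Define $t'$ and $S'$ in the same way for the last third.

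The set $A=(S\cup(t,t'])\setminus S'$ consists of idle slots and all slots of the blocks that close in $(t,t']$. Every receiver has the same number of unwasted receptions in $A$, so $\nu(A)\le U$. The interval $(t,t']$ contains the middle third. By (ii),
$$\delta_1\sqrt B\,\frac K{\sqrt n}\le\nu((t,t'])\le\nu(A)+\nu(S)+\nu(S')\le C\frac K{\sqrt n}.$$
This too is false for large $B$, which proves the claim.

Fix such a $B$. Then $W\le CK^2/n$, and (14) with $u=K/\sqrt n$ gives an overhead of at least $\delta\sqrt n$. Since $\Gamma\le2\sqrt n$, Case 3 follows.

None of the three cases used causality. The bound on $\Delta_2$ follows by Fatou's lemma. ∎

### E. Proof of Proposition 1

The upper bound is Lemma 1(d). For $K<\log n$, the lower bound follows from $\Delta_1\ge\Delta_2$ and Theorem 3.

Let $K\ge\log n$. Condition on the state at the start of a block, and let $T^{(i)}$ be the decoding time of receiver $i$. Optional stopping in (5) gives $\mathbb ET^{(1)}=K/\gamma+O(1)$.

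By Lemma 1(b) with $k=1$, we have $T^{(1)}\le\lceil K/\gamma\rceil$ with probability at least $\delta_0$. By the same lemma with $k$ a small multiple of $\log n$, each other receiver independently has $T^{(i)}>K/\gamma+\delta\sqrt{K\log n}$ with probability at least $1/n$. Hence
$$\mathbb E[\max_iT^{(i)}-T^{(1)}]\ge\delta\sqrt{K\log n},$$
which proves the lower bound.

If $\mu=0$, then under any causal scheduler the numbers of transmissions needed by successively opened blocks can be realized as i.i.d. copies of the one-block time. The argument of (7) with $S=0$ gives $T_M\ge T_1$. The reverse inequality is immediate. ∎

## VI. Conclusion

We studied how far scheduling with per-slot feedback can improve the throughput of [1] on Gilbert–Elliott channels, when coding stays within blocks of size $K$. For logarithmic block size and nonnegative memory, interleaving is asymptotically optimal as long as $M\to\infty$ and $\log\log M=o(\log n)$. Formula (2) gives the exact limit beyond that range. For nonzero memory and large $n$, the optimal overhead with two open blocks has order $\log n+\sqrt{K\log(1+n/K)}$, and knowing the future improves it by at most a constant factor.

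The constants in Theorem 2 were not optimized and deteriorate as $\mu\to0$. We have not determined the limiting throughput for negative memory or higher-order Markov channels, or the optimal finite overhead for $M\ge3$.

## References

[1] Y. Yang and N. B. Shroff, "Throughput of rateless codes over broadcast erasure channels," arXiv:1207.7298.

[2] B. T. Swapna, A. Eryilmaz, and N. B. Shroff, "Throughput-delay analysis of random linear network coding for wireless broadcasting," arXiv:1101.3724.

[3] R. Cogill, B. Shrader, and A. Ephremides, "Stable throughput for multicast with random linear coding," *IEEE Trans. Inf. Theory*, 2011.

[4] N. Xie and S. Weber, "Delay on broadcast erasure channels under random linear combinations," arXiv:1310.4412.

[5] E. Skevakis, I. Lambadaris, and H. Halabian, "Delay optimal scheduling for chunked random linear network coding broadcast," arXiv:1706.02328.

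[6] M. Heindlmaier and S. Saeedi Bidokhti, "Capacity regions of two-receiver broadcast erasure channels with feedback and memory," arXiv:1612.01487.

[7] J. K. Sundararajan, D. Shah, and M. Médard, "ARQ for network coding," *Proc. IEEE ISIT*, 2008.

[8] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, pp. 679–706, 1985.

[9] N. Bansal and J. H. Spencer, "On-line balancing of random inputs," arXiv:1903.06898.

[10] J. Batson, D. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, pp. 1704–1721, 2012.

[11] L. Pesenti and A. Vladu, "Discrepancy minimization via regularization," arXiv:2211.05509.

[12] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, pp. 502–525, 1982.
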